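# LEARNING FROM POPULATION FLUCTUATIONS: MINIMAX REGRET IN STACKELBERG GAMES WITH FINITELY MANY FOLLOWERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In linear Stackelberg mean-field games with myopic quantal followers, exact population marginals can leave the leader with regret of order $T^{(d+1)/(d+2)}$ over $T$ episodes, where $d$ is the follower parameter dimension. We show that this cost can be caused by the continuum idealization itself. Suppose that $N$ followers are drawn independently at each step, and that the leader sees the sum of a known integer-valued statistic of their states and actions, in addition to the population state distribution. With separate state and action histograms and fixed model dimensions, the minimax regret is $\widetilde\Theta(\sqrt T)$ uniformly in $N$. Minimax regret can therefore be discontinuous at $N=\infty$.

For a general statistic, let $j$ be the highest moment order needed to determine the response. We prove regret $\widetilde O(\sqrt T\min\{T,N^{(j-2)_+}\}^{d/(2d+4)})$. When rewards and transitions are evaluated at the population law, this rate is optimal for all $N$ and $T$, provided $d$ is smaller than the number of leader actions and at most a blindness capacity of the statistic. In the same setting, without those two provisos, square-root regret is attainable uniformly in $N$ if and only if $j\le2$. Finally, we prove the discontinuity under state observation alone, for persistent followers whose known, positive transition kernel has full rank in the action.

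## 1 INTRODUCTION

A leader facing many followers often receives only totals. A utility may learn how many households are of each type and how many reduced their consumption, without learning which types did so. Mean-field models replace these counts by their deterministic limits. For a known Lipschitz game, this is harmless when the population is large.

Anonymous (2026a) studied learning after this replacement. Under state observation (SO), the minimax regret is $\widetilde\Theta(T^{(r+1)/(r+2)})$ for an effective dimension $r$. Under marginal observation (MO), which adds the exact action marginal, it can be equally large, because the responses of different states can cancel. Real populations are finite, so we ask: *Do these rates describe a large finite population, and which totals allow the leader to learn quickly?*

The starting point is a classical identity. Let $N$ followers be drawn from a state–action law $\mathcal P$ with marginals $\mu$ and $\alpha$. The counts of state $x$ and action $b$ satisfy

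$$\operatorname{Cov}(n_x,n_b)=N\big(\mathcal P(x,b)-\mu(x)\alpha(b)\big).$$

After normalization the fluctuations vanish as $N$ grows, but their correlation does not. Passing to the limit discards a constant amount of information per episode, and it concerns exactly what the marginals hide.

We develop this observation for an arbitrary integer-valued report. Its *degree* $j$ is the highest moment order needed to determine $\mathcal P$ given $\mu$. We also allow randomized response, in which a follower reports on its true action with probability $\lambda$. With $d$ the follower parameter dimension, we prove the regret bound

$$\widetilde O\Big(\sqrt{T\,\Lambda^{d/(d+2)}}\Big),\qquad \Lambda=\min\big\{T,\max\{1,N^{j-2}/\lambda^2\}\big\}.\tag{1}$$

Neither the constants nor the logarithms depend on $N$ or $\lambda$. The bound holds when the $N$ followers are a *survey* of a continuum, and when they are a *census* whose empirical distribution drives the game.

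For surveys, we match (1) for all $N,T,\lambda$ under a capacity condition on $d$. With truthful reports and no capacity condition, we show that square-root regret is attainable uniformly in $N$ exactly when $j\le2$. Separate state and action histograms have degree at most two. Sampled marginals of any size can thus be polynomially more useful than exact ones.

We then consider persistent followers whose hidden actions move their states through a known, positive, full-rank kernel. State histograms alone give $\widetilde O(\sqrt T)$ regret against policies based on the leader's own history, and against all policies once $N\ge T$. The mean-field limit of the same class can require regret $\Omega(T^{(d+1)/(d+2)})$.

## 2 RELATED WORK

The closest work is Anonymous (2026a), from which we take the game class, the candidate-response Bellman tests and the leader side of the lower-bound construction. Its population feedback consists of exact marginals. Anonymous (2026b) treats finite samples in which each state remains linked to its action.

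Recovering individual behavior from variation in totals is an old idea, in ecological regression (Goodman, 1953) and in estimating Markov chains from aggregate counts (Miller, 1952; Bernstein and Sheldon, 2016). Duval and Hoffmann (2011) show that a long increment of a symmetric compound Poisson process retains a constant amount of information through its variance. The scaling $N^{2-j}$ for higher moments is familiar from Edgeworth expansions (Bobkov et al., 2013), and Roos (2010) gives related smoothness estimates for convolutions. These works concern estimation or approximation for a fixed law. Here the law changes with each commitment, and we determine the resulting regret.

Our algorithms use the cumulant formula of Good (1975), excess-loss optimism (Jin et al., 2021), value-targeted regression (Ayoub et al., 2020) and determinant doubling (Abbasi-Yadkori et al., 2011).

## 3 PROBLEM FORMULATION

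### 3.1 Stackelberg mean-field games

We use the class $\mathfrak C$ of Anonymous (2026a). The leader has $S$ states and $A$ actions, followers have $X$ states and $B$ actions, and episodes have $H$ steps. The augmented state $z=(s,\mu)$ consists of the leader's state and the follower state distribution. Its initial value $z_1$ is the same in every episode.

The known feature maps $\phi(s,a,\mathcal P)\in\mathbb R^{d_L}$ and $\varphi(s,a,x,b)\in\mathbb R^{d}$ have norm at most one. The map $\phi$ is $L_\phi$-Lipschitz in $\mathcal P$ for the $\ell_1$ distance. Throughout, $S,H,A,B,d_L\ge2$ and $d\ge1$.

Before each episode the leader announces a policy $\pi$. At step $h$, the mixed action $p=\pi_h(z)$ induces

$$\nu^{p,\theta}(b\mid x;s)\propto\exp\Big(\eta\sum_a p(a)\langle\varphi(s,a,x,b),\theta\rangle\Big),\qquad \mathcal P_\theta(z,p)=\mu\otimes\nu^{p,\theta},$$

with $\theta$ equal to an unknown $\theta_h^*\in\Theta=\{\theta:\|\theta\|\le B_\Theta\}$. The follower rewards $\langle\varphi,\theta_h^*\rangle$ lie in $[0,1]$.

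The leader draws $a\sim p$ and earns $u_h=\langle\phi,\xi_h\rangle\in[0,1]$, where $\|\xi_h\|\le1$. The next augmented state has law $\mathbb P_h=\langle\phi,\omega_h\rangle$ for a vector $\omega_h$ of signed measures. Its population component is a deterministic function of $(s,a,\mathcal P)$. These conditions hold for all $(s,a,\mathcal P)$, and $\xi_h,\omega_h$ are unknown.

We use two properties of the class (Anonymous, 2026a, Appendix B.5 and the proof of Lemma 10). The first is equivalent to its Bellman closure assumption, with constant $R_U>1$.

- **(F1)** For every Borel $v$ with values in $[0,1]$, we have $u_h/H+\mathbb P_hv=\langle\phi,w\rangle$ for some $\|w\|\le R_U$.
- **(F2)** At most $Sd_L$ augmented states can occur at each step, whatever distributions are supplied to the kernels.

### 3.2 Finite populations and aggregate reports

A *report* is a known kernel $\mathsf Y(\cdot\mid x,b)$ with finite support in $\mathbb Z^m$. At every step, after $p$ is evaluated, $N$ pairs $(x_i,b_i)$ are drawn independently from $\mathcal P=\mathcal P_{\theta^*_h}(z,p)$. Let $\widehat{\mathcal P}$ be their empirical distribution.

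Independently for each follower, let $b_i'=b_i$ with known probability $\lambda\in(0,1]$, and let $b_i'$ be uniform otherwise. The follower emits $Y_i\sim\mathsf Y(\cdot\mid x_i,b_i')$. The leader observes the augmented states, its own actions and rewards, and the total $G=\sum_{i\le N}Y_i$.

In a **survey**, rewards and transitions are evaluated at $\mathcal P$. In a **census**, they are evaluated at $\widehat{\mathcal P}$.

### 3.3 The degree of a report

Let $\mathcal N_0$ be the space of tables $w\in\mathbb R^{X\times B}$ with zero row sums, and put

$$\mathcal N_i=\Big\{w\in\mathcal N_0:\sum_{x,b}w(x,b)\,\mathbb E_{Y\sim\mathsf Y(\cdot\mid x,b)}f(Y)=0\text{ for all polynomials }f\text{ of degree}\le i\Big\}.$$

**Definition 1 (Degree).** The degree of the report is $j=\min\{i:\mathcal N_i=\{0\}\}$. If no such $i$ exists, set $j=\infty$, $\mathcal N_{j-1}=\bigcap_i\mathcal N_i$ and $\Lambda=T$.

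| Total released | Degree |
|---|---|
| Joint state–action histogram | $1$ |
| Separate state and action histograms, $X\ge2$ | $2$ |
| All $\ell$-way tables of $q$ attributes (Section 6.2) | $\lceil q/\ell\rceil$ |
| Current state histogram only, or nothing | $\infty$ |

### 3.4 Regret

Let $J(\pi)$ be the expected return in the survey or census under consideration. Regret is $\sum_{t\le T}[\sup_\pi J(\pi)-J(\pi^t)]$. We write $\mathfrak R^{\rm sur}_N(T)$ and $\mathfrak R^{\rm cen}_N(T)$ for its minimax expectation. As in Anonymous (2026a), the supremum ranges over feature maps and games in $\mathfrak C$, and the learner knows the feature maps.

Positive constants $c,C$ may depend on the dimensions, on $\eta,B_\Theta,L_\phi,R_U$, and on the report. **They never depend on $N$, $T$ or $\lambda$.** We put $\iota=\log(eT)$, and $\widetilde O,\widetilde\Theta$ hide only such constants and powers of $\iota$.

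## 4 OPTIMISTIC LEARNING FROM FLUCTUATIONS

### 4.1 Replicated commitments and optimistic planning

**Isolating the fluctuation.** The mean of $G$ is unknown and of order $N$, while its fluctuation has order $\sqrt N$. Fitting the mean to this precision by a covering argument would introduce $\log N$. We instead cancel it by repeating commitments.

Suppose $j<\infty$. Let $\kappa_i$ be the $i$th cumulant tensor of one follower's report under $\mathcal P$, and put $\kappa(\mathcal P)=\lambda^{-1}(\kappa_1,\dots,\kappa_j)$. From independent totals $G_1,\dots,G_j$ generated by $\mathcal P$, form

$$\widehat\kappa=\lambda^{-1}(\widehat\kappa_1,\dots,\widehat\kappa_j),\qquad \widehat\kappa_i=\frac1{iN}\operatorname{Re}\Big[\Big(\sum_{l=1}^i e^{2\pi\sqrt{-1}\,l/i}\,G_l\Big)^{\otimes i}\Big].\tag{2}$$

For example, $\widehat\kappa_2=(G_1-G_2)^{\otimes2}/(2N)$.

**Lemma 1 (Replicated cumulants).** *If $\mathcal P$ and $\mathcal P'$ have the same state marginal, then*

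$$c\|\mathcal P-\mathcal P'\|\le\|\kappa(\mathcal P)-\kappa(\mathcal P')\|\le C\|\mathcal P-\mathcal P'\|.$$

*Moreover, $\mathbb E\widehat\kappa=\kappa(\mathcal P)$, and for every $u\ge1$,*

$$\Pr\big\{\|\widehat\kappa-\kappa(\mathcal P)\|>C\lambda^{-1}N^{j/2-1}u^{j/2}\big\}\le e^{-u}.$$

**Representing candidate values.** Put $\bar\phi=\phi$ in a survey and $\bar\phi(s,a,\mathcal P)=\mathbb E\,\phi(s,a,\widehat{\mathcal P})$ in a census. Coupling the followers one at a time shows that $\bar\phi$ is also $L_\phi$-Lipschitz. A label $f=(\theta,w)$ defines

$$Q_f(z,p,a)=\langle\bar\phi(s,a,\mathcal P_\theta(z,p)),w\rangle,\qquad V_f(z)=\max_p\sum_ap(a)Q_f(z,p,a).$$

Let $\mathcal F_h$ contain the labels with $\theta\in\Theta$, $\|w\|\le R_U$ and $0\le Q_f\le(H-h+1)/H$ everywhere. The continuation after step $H$ is zero.

**Testing candidates.** A predictor *passes a regression with tolerance $\beta$* if its cumulative squared loss is within $\beta$ of the smallest loss in its class. Set

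$$K=\Lambda^{d/(d+2)},\qquad n=\lceil\sqrt{T/K}\rceil,\qquad \beta=C\iota^{j+1},$$

with $C$ large, and with $\beta=C\iota^2$ if $j=\infty$.

**Algorithm 1: Optimistic learning from fluctuations.** Divide the episodes into batches of length $n$. For each batch, do the following using the completed batches.

1. For each $h$ and each completed batch, split the episodes sharing the same $z_h$ into consecutive groups of $j$, leaving fewer than $j$ ungrouped. Compute (2) for each group.
2. Retain $(f_1,\dots,f_H)\in\prod_h\mathcal F_h$, where $f_h=(\theta_h,w_h)$, if for every $h$:
   - (a) $Q_{f_h}$ passes the regression of $u_h/H+V_{f_{h+1}}(z_{h+1})$ over $\mathcal F_h$, with tolerance $\beta$;
   - (b) $\kappa(\mathcal P_{\theta_h}(z_h,p_h))$ passes the regression of the group estimates $\widehat\kappa$ over $\Theta$, with tolerance $\beta\Lambda$.
3. Choose a retained tuple maximizing $V_{f_1}(z_1)$, and play its greedy policy throughout the batch.

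If $\Lambda=T$, omit steps 1 and 2(b). In the first batch, or if nothing is retained, use the zero tuple. Compactness and continuity give Borel selections. We make no claim of computational efficiency.

### 4.2 Theoretical guarantees

**Theorem 2 (Upper bound for every report).** *For all $N,T\ge1$ and $\lambda\in(0,1]$, in both the survey and the census, Algorithm 1 has expected regret at most*

$$C\sqrt{T\Lambda^{d/(d+2)}}\;\iota^{(j+3)/2}.$$

*For $j=\infty$, the logarithmic factor is $\iota^2$.*

**Why this exponent?** Heuristically, the totals locate $\theta_h^*$ to radius $\rho=\sqrt{\Lambda/T}$. At value resolution $\epsilon$, this leaves $(\rho/\epsilon)^d$ alternatives, each needing $\epsilon^{-2}$ transitions to test. Equating their cost with $T$ gives $T\epsilon=\sqrt{T\Lambda^{d/(d+2)}}$. The proof in Appendix A accounts for the fact that $\theta_h^*$ is located only in the directions that past commitments have probed.

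## 5 MATCHING LOWER BOUNDS AND MINIMAX OPTIMALITY

### 5.1 A matching lower bound

The leader sees the exact integer total, which might contain more than its low-order moments suggest. The next lemma rules this out for every $N$.

**Lemma 3 (Information in a sum).** *Let $\mathsf Q$ be a probability law with finite support in $\mathbb Z^m$, and let $j\ge1$ be an integer. There are $c,C>0$, depending only on $\mathsf Q$ and $j$, with the following property. If a signed measure $w$ on this support annihilates all polynomials of degree less than $j$, and $\|w\|\le c$, then*

$$\mathrm{KL}\big((\mathsf Q+w)^{*N}\,\|\,\mathsf Q^{*N}\big)\le C\|w\|^2N^{2-j}\qquad\text{for all }N\ge1.$$

To apply it, we need responses that escape the first $j-1$ moments.

**Definition 2 (Blindness capacities).** The *local capacity* is $C_{\rm loc}=\dim\mathcal N_{j-1}$, which is always at least one. The *linear capacity* $C_{\rm lin}$ is the largest dimension of a subspace $W\subseteq\mathcal N_0$ with the following property. For some state distribution $\mu$, every $w\in W$ vanishes on rows of zero mass and satisfies

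$$\mu\otimes\operatorname{softmax}(w)-\mu\otimes\operatorname{Unif}\in\mathcal N_{j-1}.$$

Here softmax acts on each row. For separate histograms with $X\ge2$, $C_{\rm lin}$ is the capacity $C_{\rm lin}(X,B)$ of Anonymous (2026a).

**Theorem 4 (Lower bounds).** *Both minimax regrets are at least $c\sqrt T$. For an integer $1\le D\le\min\{d,A-1\}$, we also have*

$$\mathfrak R^{\rm sur}_N(T)\ge c\sqrt{T\,\Lambda_*^{D/(D+2)}}$$

*in each of the following cases:*

1. *$D\le C_{\rm lin}$ and $\Lambda_*=\Lambda$;*
2. *$D\le C_{\rm loc}$ and $\Lambda_*=\min\{\Lambda,\lambda^{-1}\sqrt{T/N}\}$.*

*In case 1, the bound also holds for the census when $N\ge CT^2$.*

Appendix B proves Lemma 3 and Theorem 4.

### 5.2 Minimax characterization and its meaning

Taking $D=d$ and combining with Theorem 2 gives the following.

**Corollary 5 (Minimax regret from aggregate reports).** *If $d\le\min\{A-1,C_{\rm lin}\}$, then for all $N,T,\lambda$,*

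$$\boxed{\mathfrak R^{\rm sur}_N(T)=\widetilde\Theta\Big(\sqrt{T\Lambda^{d/(d+2)}}\Big),\qquad\Lambda=\min\big\{T,\max\{1,N^{j-2}/\lambda^2\}\big\}.}$$

*The same holds if $j<\infty$, $d\le\min\{A-1,C_{\rm loc}\}$ and $T\ge N^{2j-3}/\lambda^2$.*

The second statement covers every report of finite degree when $d=1$. For an empty report, $C_{\rm lin}=X(B-1)$, and the first statement recovers the SO rate of Anonymous (2026a) when $d\le\min\{A-1,X(B-1)\}$.

Within the range of the corollary, a larger sample can only help at degree one and has no effect on the rate at degree two. At higher finite degrees it hurts, until $\Lambda$ reaches $T$.

## 6 WHEN DO FLUCTUATIONS RESTORE SQUARE-ROOT REGRET?

### 6.1 A criterion for every report

The following criterion needs no capacity condition.

**Theorem 6 (Degree-two criterion).** *Let $\lambda=1$. If $j\le2$, then for every $N$, both minimax regrets lie between $c\sqrt T$ and $C\sqrt T\iota^{5/2}$. If $j\ge3$, then*

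$$\sup_N\mathfrak R^{\rm sur}_N(T)\ge cT^{5/9}.$$

*Hence surveys permit $\widetilde O(\sqrt T)$ regret uniformly in $N$ if and only if $j\le2$.*

*Proof.* If $j\le2$, then $\Lambda=1$, and Theorems 2 and 4 apply. Otherwise use case 2 of Theorem 4 with $D=1$ and $N=\lceil T^{1/3}\rceil$. Then $\Lambda_*\ge T^{1/3}/\sqrt2$, which gives the exponent $\frac12+\frac1{18}=\frac59$. □

### 6.2 Marginal tables and a discontinuous limit

Suppose a follower's state consists of $q-1$ attributes with $X_1,\dots,X_{q-1}\ge2$ values. Regard its action as attribute $q$.

**Proposition 7 (Marginal tables).** *For $1\le\ell\le q$, releasing all $\ell$-way marginal tables has degree $\lceil q/\ell\rceil$. If $B$ is even, then $C_{\rm lin}\ge\prod_{l<q}\lfloor X_l/2\rfloor$.*

*Proof.* Polynomials of degree at most $i$ in the cell indicators are exactly the sums of functions of at most $i\ell$ attributes. Thus $\mathcal N_i=\{0\}$ if $i\ell\ge q$. If $i\ell<q$, then $\mathcal N_i$ contains every table that sums to zero along each attribute, and nonzero such tables exist.

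For even $B$, choose a balanced sign function $\chi(b)$. For each state attribute, choose an involution of its values with at most one fixed point. The functions $f(x)$ that change sign under each involution form a space of dimension $\prod_l\lfloor X_l/2\rfloor$. For $w(x,b)=\chi(b)f(x)$,

$$\operatorname{softmax}(w)(x,b)-1/B=\chi(b)\tanh(f(x))/B.$$

This table sums to zero along every attribute, so uniform $\mu$ satisfies Definition 2. □

Truthful survey tables therefore give square-root regret uniformly in $N$ exactly when $2\ell\ge q$. The case $q=2$, $\ell=1$ is the finite-population version of MO.

**Corollary 8 (Discontinuity under marginal observation).** *Let $X\ge2$ divide $B$, and let $d\le\min\{A-1,X-1\}$. For truthful separate histograms,*

$$\sup_{N<\infty}\max\{\mathfrak R^{\rm sur}_N(T),\mathfrak R^{\rm cen}_N(T)\}=\widetilde\Theta(\sqrt T).$$

*With exact marginals, the minimax regret is $\widetilde\Theta(T^{(d+1)/(d+2)})$.*

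*Proof.* The first claim follows from Theorem 6. The second is Theorem 5(1) of Anonymous (2026a), whose Proposition 6 gives $C_{\rm lin}(X,B)=X-1$. □

In this setting, Corollary 5 also shows what brings the continuum rate back. Randomized survey reports give regret $\widetilde\Theta(\sqrt T\min\{T,\lambda^{-2}\}^{d/(2d+4)})$, regardless of $N$.

### 6.3 State observation with persistent followers

So far followers were redrawn at each step, and the leader saw their state law. We now remove both features.

In the *persistent game*, $N$ followers start each episode independently from a known law $\mu_0$ of full support. They respond quantally and move independently according to a known kernel $F(x'\mid x,b)$. We assume that $F$ has positive entries and that, for each $x$, the $B$ vectors $F(\cdot\mid x,b)$ are linearly independent.

The leader earns $\langle\phi(s,a,\widehat{\mathcal P}_h),\xi_h\rangle$. It moves to $s'$ with probability $\langle\phi(s,a,\widehat{\mathcal P}_h),\omega_h(s')\rangle$, conditionally independently of the followers' moves. We require $\|\omega_h(s')\|\le R_U$, valid transition probabilities for all inputs, and the feature, parameter and reward bounds of Section 3.1. Constants may now depend on $F$ and $\mu_0$.

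The leader observes its own states, actions and rewards, and the normalized state histograms $\widehat\mu_1,\dots,\widehat\mu_{H+1}$. It receives no report on actions. Policies map its own history $\tau_h=(s_1,a_1,\dots,s_h)$ to a commitment.

For $N=\infty$, empirical distributions are replaced by their mean-field limits. This policy class then loses nothing, since $\mu_h$ is a function of $\tau_h$ under a fixed policy. Write $\mathfrak R^{\rm per}_N(T)$ for the minimax regret.

**Theorem 9 (Discontinuity under state observation).** *For every finite $N$,*

$$c\sqrt T\le\mathfrak R^{\rm per}_N(T)\le C\sqrt T\iota^{5/2}.$$

*If the comparator may also use the histograms, the upper bound increases by at most $CT/\sqrt N$.*

*In contrast, let $X=B$, let $\mu_0$ be uniform, and let $F(x'\mid x,b)=\frac12\mathbf 1\{x'=b\}+\frac1{2X}$. Then*

$$\mathfrak R^{\rm per}_\infty(T)\ge cT^{(D+1)/(D+2)},\qquad D=\min\{d,A-1,X-1\}.$$

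The learner regresses each histogram on the preceding one. Both the variation in the regressors and the noise have size $N^{-1/2}$, so $N$ cancels. Appendix C gives the proof.

## 7 CONCLUSION

A mean-field limit can approximate the values of a finite game while misrepresenting how hard it is to learn. For independently sampled followers, the degree of the released statistic governs the regret bound (1). For truthful surveys, degree two is the exact threshold for square-root regret uniformly in $N$.

We have not determined the rate when $\Lambda>1$ outside the ranges of Corollary 5, or for a census of moderate size with $\Lambda>1$. Our upper bounds also rely on randomness in the composition of the population and do not cover fixed state counts.

## A PROOF OF THE UPPER BOUND

### A.1 Replicated cumulants

*Proof of Lemma 1.* The report moments of orders $1,\dots,j$ under $\mathcal P$ and $\mathcal P'$ differ by $\lambda$ times a fixed linear function of $\mathcal P-\mathcal P'$. This function is injective on $\mathcal N_0$, because $\mathcal N_j=\{0\}$. Moments and cumulants through order $j$ are polynomial functions of each other and range over bounded sets. This proves the first claim.

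Let $\omega=e^{2\pi\sqrt{-1}/i}$ and $Z=\sum_{l\le i}\omega^lG_l$. By independence and multilinearity, the cumulant of $Z$ of order $r$ is $N\kappa_r\sum_l\omega^{lr}$. It vanishes for $1\le r<i$. The $i$th moment of $Z$ therefore equals its $i$th cumulant $iN\kappa_i$, which proves unbiasedness.

For $i\ge2$, $Z$ is a sum of $N$ independent, bounded, centered vectors. Hoeffding's inequality gives $\|Z\|\le C\sqrt{Nu}$ except with probability $e^{-u}/j$. On that event, $\|\widehat\kappa_i-\kappa_i\|\le CN^{i/2-1}u^{i/2}$. For $i=1$, this bound is Hoeffding's inequality itself. A union bound over $i$ finishes the proof. □

### A.2 Uniform confidence

In the following standard lemma, $e_i$ represents a prediction error and $\zeta_i$ the noise.

**Lemma 10 (Regression).** *Let $\alpha$ range over a bounded subset of a Euclidean space of fixed dimension. For $i\le T$, let $e_i(\alpha)$ be predictable vectors and $\zeta_i(\alpha)$ adapted vectors. Suppose both are bounded by $\Gamma$ and $C\Gamma$-Lipschitz in $\alpha$, and the conditional mean of $\zeta_i(\alpha)$ has norm at most $\Gamma/\sqrt T$. With probability at least $1-1/T$, for all $\alpha$ and $t\le T$,*

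$$\sum_{i\le t}\big(\|e_i-\zeta_i\|^2-\|\zeta_i\|^2\big)\ge\frac12\sum_{i\le t}\|e_i\|^2-C\Gamma^2\iota.\tag{3}$$

*Proof.* Rescale so that $\Gamma=1$, and fix $\alpha$. Let $m_i$ be the conditional mean of $\zeta_i$. Then $2\langle e_i,m_i\rangle\le\frac14\|e_i\|^2+4/T$. By Hoeffding's lemma,

$$\exp\Big(\tfrac14\sum_{i\le t}\langle e_i,\zeta_i-m_i\rangle-\tfrac1{32}\sum_{i\le t}\|e_i\|^2\Big)$$

is a supermartingale. Except with probability $e^{-u}$, we therefore have $2\sum_{i\le t}\langle e_i,\zeta_i\rangle\le\frac12\sum_{i\le t}\|e_i\|^2+8u+4$ for all $t$. Take $u=C\iota$ and a union bound over a $1/T$-net. Moving to the nearest net point changes each side by at most $C$. □

Suppose a regression class contains the true conditional mean and its tolerance is at least $C\Gamma^2\iota$. By (3), the true mean passes, and every passing predictor has total squared error at most four times the tolerance.

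The same conclusion holds, with probability at least $1-2/T$, for unbounded centered noise that does not depend on $\alpha$ and conditionally satisfies

$$\mathbb E\|\zeta_i\|^2\le\Gamma^2,\qquad\Pr\{\|\zeta_i\|>\Gamma\}\le T^{-2}.\tag{4}$$

Indeed, apply the lemma to $\zeta_i\mathbf 1\{\|\zeta_i\|\le\Gamma\}$. Its conditional mean has norm at most $\Gamma/T$ by Cauchy–Schwarz.

### A.3 Counting residuals with partial information on the response

**Lemma 11 (Localized counting).** *Let $1\le\Lambda\le T$ and $\beta\ge\iota^2$, and define $K,n$ as in Section 4.1. Let $I_1,I_2,\dots$ be disjoint subsets of $[T]$ of size at most $n$. For each $t$, let $L_t$ be a matrix and $\psi_t$ a vector-valued map on $\Theta$, both of fixed dimensions and bounded by $C$, with*

$$\|\psi_t(\theta)-\psi_t(\theta')\|\le C\|L_t(\theta-\theta')\|.$$

*For $\theta_k,\theta^*\in\Theta$ and $\|w_k\|,\|v_k\|\le C$, put $g_k(t)=\langle\psi_t(\theta_k),w_k\rangle-\langle\psi_t(\theta^*),v_k\rangle$. Suppose that for every $k$, with $I_{<k}=\bigcup_{k'<k}I_{k'}$,*

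$$\sum_{t\in I_{<k}}g_k(t)^2\le C\beta,\qquad\sum_{t\in I_{<k}}\|L_t(\theta_k-\theta^*)\|^2\le C\beta\Lambda.\tag{5}$$

*Then $\sum_k\sum_{t\in I_k}|g_k(t)|\le C\iota\sqrt{\beta TK}$.*

*Proof.* We call the sets $I_k$ batches. We twice use $\det(I+P)\ge1+\operatorname{tr}P$ for positive semidefinite $P$.

**Phases.** Put $\Sigma_k=I+\sum_{t\in I_{<k}}L_t^\top L_t$. For a phase starting at batch $k_0$, set $\Sigma=\Sigma_{k_0}$ and $\ell_t^2=\operatorname{tr}(L_t\Sigma^{-1}L_t^\top)$. End the phase at the first batch that takes the phase's sum of $\ell_t^2$ above one. Discard that batch and start a new phase with the next.

Each completed phase doubles $\det\Sigma_k$, so there are at most $C\iota$ phases. Within a phase, the remaining batches satisfy $\sum_t\ell_t^2\le1$.

**Cells.** Fix a phase. By (5), all its parameters satisfy $\|\theta_k-\theta^*\|_\Sigma\le R:=C\sqrt{\beta\Lambda}$. Cover the part of $\Theta$ in this ellipsoid by $\Sigma$-balls of radius $\varrho=R\Lambda^{-1/(d+2)}$, with centers in $\Theta$. At most $(3R/\varrho)^d=3^dK$ balls are needed, and $\varrho^2\le C\beta K$. Assign each remaining batch $k$ to a center within distance $\varrho$ of $\theta_k$.

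**Linear prediction in a cell.** Fix a center $\bar\theta$. Let $E$ be the union of its batches, and let $s_E=\sum_{t\in E}\ell_t^2$. Put $x_t=(\psi_t(\bar\theta),\psi_t(\theta^*))$ and $y_k=(w_k,-v_k)$. For every batch $k$ in this cell and every $t\in E$,

$$|g_k(t)-\langle x_t,y_k\rangle|\le C\varrho\,\ell_t.\tag{6}$$

Let $A_k=I+\sum_{t\in E\cap I_{<k}}x_tx_t^\top$. Equations (5) and (6) give $\|y_k\|_{A_k}^2\le C(\beta+\varrho^2s_E)$.

Put $m_k=\sum_{t\in I_k}\|x_t\|^2_{A_k^{-1}}$. Batch $k$ multiplies $\det A_k$ by at least $1+m_k$, so $\sum_k\min\{1,m_k\}\le C\iota$ in this cell. Discard the at most $C\iota$ batches with $m_k>1$. Over the others, Cauchy–Schwarz and (6) give

$$\sum_k\sum_{t\in I_k}g_k(t)^2\le2\sum_km_k\|y_k\|^2_{A_k}+C\varrho^2s_E\le C\iota(\beta+\varrho^2s_E).$$

**Summation.** The numbers $s_E$ sum to at most one in each phase. Hence the squared residuals of all undiscarded batches sum to at most $C\iota^2\beta K$, and their absolute values sum to at most $C\iota\sqrt{\beta TK}$. At most $CK\iota^2$ batches were discarded. They contribute at most $CK\iota^2n\le C\iota^2\sqrt{TK}$. □

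### A.4 Completion of the proof

*Proof of Theorem 2.* Fix $h$. By (F1), averaged over $\widehat{\mathcal P}$ in a census, the conditional mean of the target in test (a) is $Q_{(\theta_h^*,v)}$ for some $(\theta_h^*,v)\in\mathcal F_h$. Backward induction likewise shows that the optimal normalized action values have labels in $\prod_h\mathcal F_h$, with response parameters $\theta_h^*$.

**The Bellman test.** Apply Lemma 10 with $\alpha=(f_h,f_{h+1})$ and $\Gamma=C$. Predictions are uniformly Lipschitz in their labels, and maxima and expectations preserve this property.

Let $(\theta_k,w_k)$ be the step-$h$ label chosen in batch $k$. Let $v_k$ represent the true backup of its continuation, and put

$$\psi_t(\theta)=\bar\phi\big(s_h^t,a_h^t,\mathcal P_\theta(z_h^t,p_h^t)\big).$$

Then $g_k(t)$ is the Bellman residual. The first inequality of (5) holds whenever the chosen tuple was retained.

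**The cumulant test.** Let $L_t\theta$ list the logit contrasts of $\nu^{p_h^t,\theta}$ at $s_h^t$, with row $x$ multiplied by $\mu_h^t(x)$. Softmax is bi-Lipschitz on bounded sets of contrasts. Therefore $\|L_t(\theta-\theta')\|$ is comparable to $\|\mathcal P_\theta-\mathcal P_{\theta'}\|$ at this query. In particular, $\psi_t$ has the Lipschitz property required in Lemma 11.

If $\Lambda=T$, let $I_k$ be the whole batch. The second inequality of (5) is then trivial.

Otherwise let $I_k$ contain the grouped episodes of batch $k$. Given earlier batches, the episodes of a batch are independent and identically distributed. Reveal first all their states $z_h^t$, then the totals of one group at a time, and finally the rest of the batch. In this filtration, each group's $\widehat\kappa$ satisfies Lemma 1 conditionally. Thus (4) holds with $\Gamma=C\sqrt\Lambda\,\iota^{j/2}$.

By Lemma 10, $\theta_h^*$ passes test (b). Every passing parameter satisfies the second inequality of (5), by the lower bound in Lemma 1 and because each group contains $j$ episodes. By (F2), at most $jSd_L\lceil T/n\rceil\le C\sqrt{TK}$ episodes are ungrouped.

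**Regret.** With probability at least $1-C/T$, these conclusions hold at all steps and the optimal tuple is always retained. On that event, Lemma 11 bounds the sum of absolute residuals over all steps and episodes by $C\iota\sqrt{\beta TK}$. Outside it, the sum is at most $HT$.

Consider a batch after the first for which the optimal tuple is retained. This event is determined before the batch begins. Optimism and telescoping give, for each of its episodes,

$$\frac{\sup_\pi J(\pi)-J(\pi^t)}H\le V_{f_1}(z_1)-\frac{J(\pi^t)}H=\mathbb E\Big[\sum_hg_{k,h}(t)\,\Big|\,\text{earlier batches}\Big].$$

The first batch costs at most $Hn$, and failures of retention cost at most $C$ in expectation. Summing and taking expectations proves the theorem. □

## B PROOF OF THE LOWER BOUNDS

### B.1 Information in a sum

*Proof of Lemma 3.* For $j=1$, data processing bounds the divergence by $N\,\mathrm{KL}(\mathsf Q+w\|\mathsf Q)\le CN\|w\|^2$. Assume $j\ge2$.

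Let $\mathcal Y$ be the support. After a translation and a choice of lattice basis, we may assume that $0\in\mathcal Y$ and that $\mathcal Y$ generates $\mathbb Z^m$. Identify a measure with its Laurent polynomial $\sum_yw_yt^y$, so that convolution becomes multiplication. The hypothesis says that all derivatives of $w(t)$ of order less than $j$ vanish at $t=(1,\dots,1)$. Hence $w$ lies in the $j$th power of the ideal $(t_1-1,\dots,t_m-1)$ of the Laurent ring.

**An algebraic representation.** Put $\xi_y=t^y/\mathsf Q-1$ for $y\in\mathcal Y$. Let $\mathcal R$ be the real algebra of rational functions generated by $1$ and the $\xi_y$. Let $\mathfrak m$ be the ideal generated by the $\xi_y$. Its elements vanish at $(1,\dots,1)$, so we can form $\mathcal R'=(1+\mathfrak m)^{-1}\mathcal R$.

The ratios of elements of $1+\mathfrak m$ form a group. It contains every $t^y=(1+\xi_y)/(1+\xi_0)$, and therefore every $t_l^{\pm1}$. Thus $\mathcal R'$ contains the Laurent ring, and $t_l-1\in\mathfrak m\mathcal R'$. It follows that

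$$f:=w/\mathsf Q=w(1+\xi_0)\in\mathfrak m^j\mathcal R'.$$

In other words, $(1-u)f\in\mathfrak m^j$ for some $u\in\mathfrak m$. Since $f=\sum_yw_y(1+\xi_y)\in\mathcal R$,

$$f=(1+u+\dots+u^{j-1})(1-u)f+u^jf\in\mathfrak m^j.$$

Apply this to a basis of the space of admissible $w$. We obtain a fixed $\bar j$ such that $f$ is a combination of monomials in the $\xi_y$ of degrees between $j$ and $\bar j$, with absolute coefficients summing to at most $C\|w\|$.

**A norm estimate.** For a signed measure $\sigma$ on the support of $\mathsf Q^N$, let $\|\sigma\|_N$ be the $L^2(\mathsf Q^N)$ norm of its density. If $\sigma_1,\dots,\sigma_i$ are measures on $\mathcal Y$ of total mass zero and $i\le N$, then

$$\|\sigma_1\cdots\sigma_i\,\mathsf Q^{N-i}\|_N\le\binom Ni^{-1/2}\prod_{l\le i}\Big\|\frac{d\sigma_l}{d\mathsf Q}\Big\|_{L^2(\mathsf Q)}.\tag{7}$$

To see this, let $Y_1,\dots,Y_N$ be independent with law $\mathsf Q$. For a subset $I\subseteq[N]$ of size $i$, let $U_I$ be the average of $\prod_l\frac{d\sigma_l}{d\mathsf Q}(Y_{\tau(l)})$ over bijections $\tau:[i]\to I$. The density in (7) is the conditional expectation of $\binom Ni^{-1}\sum_IU_I$ given $\sum_lY_l$. Distinct $U_I$ are orthogonal because the factors are centered, as for degenerate U-statistics (Hoeffding, 1948). Each has norm at most the product in (7), which proves the estimate.

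**Summation.** Expand

$$(\mathsf Q+w)^N-\mathsf Q^N=\sum_{k=1}^N\binom Nkf^k\mathsf Q^N.$$

Suppose $k\le N/(2\bar j)$. The monomials of $f^k$ have degrees between $jk$ and $\bar jk\le N/2$. Applying (7) with factors $\delta_y-\mathsf Q$ bounds the norm of the $k$th term by

$$\binom Nk\binom N{jk}^{-1/2}(C\|w\|)^k\le(C\|w\|)^k(k/N)^{k(j/2-1)}\le(C\|w\|)^k(k/N)^{j/2-1}.$$

Here we used $(N/i)^i\le\binom Ni\le(eN/i)^i$.

Suppose $k>N/(2\bar j)$. Applying (7) with $k$ factors $w$ gives the bound $\binom Nk^{1/2}(C\|w\|)^k$. Since $k/N$ is bounded below, this is again at most $(C\|w\|)^k(k/N)^{j/2-1}$.

For small $\|w\|$, the sum over $k$ is at most $C\|w\|N^{1-j/2}$. Its square bounds the $\chi^2$ divergence, and hence the KL divergence. □

### B.2 The testing family

Anonymous (2026a, Appendix C.4) proves a $c\sqrt T$ lower bound using two games with zero follower features and with $\phi$ independent of $\mathcal P$. In those games the totals carry no information, and survey and census coincide. This proves the first claim of Theorem 4. For the others we may assume $\Lambda_*>1$. Then $\Lambda_*\le T$, and $\Lambda_*\le N^{j-2}/\lambda^2$ if $j<\infty$.

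**Followers.** In case 1, take independent tables $w_1,\dots,w_D\in W$ and the distribution $\mu^\circ=\mu$ from Definition 2. In case 2, take independent tables in $\mathcal N_{j-1}$ and uniform $\mu^\circ$. Scale their entries to at most $\eta/2$ in absolute value. For distinct leader actions $a_1,\dots,a_D$, set

$$\varphi_i(s,a,x,b)=\mathbf 1\{a=a_i\}\big(w_i(x,b)/\eta+1/2\big),$$

with all other coordinates zero. The induced joint law is

$$\mathcal P[v]=\mu^\circ\otimes\operatorname{softmax}\Big(\sum_iv_iw_i\Big),\qquad v_i=\theta_ip(a_i).$$

The tables are independent, have zero row sums, and are supported on occupied rows. Hence $\|v-v'\|_\infty\le C_0\|\mathcal P[v]-\mathcal P[v']\|_1$ on $[0,1]^D$, for a constant $C_0$.

For small constants $c_2,c_3$, put

$$\rho=c_2\sqrt{\Lambda_*/T},\qquad\epsilon=c_3\rho\,\Lambda_*^{-1/(D+2)},\qquad v^*=(\rho/D,\dots,\rho/D),$$

$$\mathsf b(\mathcal P)=\big[\epsilon-C_0\|\mathcal P-\mathcal P[v^*]\|_1\big]_+.$$

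Then $\mathsf b$ is $C_0$-Lipschitz, $\mathsf b\le1/2$, and $\mathsf b(\mathcal P[0])=0$. The first-step parameter will lie in $[\rho,2\rho]^D$, and all later parameters are zero. These are admissible for small $c_2$.

**Leader.** We adapt the construction of Anonymous (2026a, Appendix C.2). Fix $c_0\in(1/R_U,1)$ and a small $c_1>0$. For two leader states $y_0,y_1$, set

$$\phi(y_0,a,\mathcal P)=(c_0,c_1\mathsf b(\mathcal P)),\qquad\phi(y_1,a,\mathcal P)=(c_0,c_1).$$

Other states have feature $(c_0,0)$, and further coordinates are zero. Episodes start at $(y_0,\mu^\circ)$. The measure $\omega_1$ has masses $(\frac1{2c_0},\frac14)$ at $(y_1,\mu^\circ)$ and $(\frac1{2c_0},-\frac14)$ at $(y_0,\mu^\circ)$. Later measures have mass $(1/c_0,0)$ at $(y_0,\mu^\circ)$. The only nonzero reward coefficient is $\xi_2=(0,c_1)$.

Every coefficient in (F1) has norm at most $1/c_0+c_1$. For small $c_1$, this game therefore satisfies all the bounds defining $\mathfrak C$. In a survey it reaches $y_1$ with probability $\frac12+\frac{c_1}4\mathsf b(\mathcal P)$, and its value is $c_1^2$ times this probability. Given the second leader state, the law of later feedback does not depend on $\theta$.

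**Alternatives.** Take a grid of spacing $2\epsilon/\rho$ in $[\frac1{2D},\frac1D]^D$. It has

$$M\ge(4Dc_3)^{-D}\Lambda_*^{D/(D+2)}$$

points $p^1,\dots,p^M$. Alternative $k$ has $\theta_i=\rho/(Dp_i^k)$. Because $D\le A-1$, the point $p^k$ extends to a commitment, which attains $\mathsf b=\epsilon$. Under alternative $k$, $\mathsf b$ vanishes outside

$$\mathcal U_k=\{p:|p(a_i)-p_i^k|<\epsilon/\rho\text{ for all }i\}.$$

These sets are disjoint. All alternatives share the same feature maps.

### B.3 Complete-transcript information and regret

**Removing the totals.** Let $\mathsf Q$ be the law of one report under $\mathcal P[0]$. It does not depend on $\lambda$. Under any alternative and commitment, the law of one report is $\mathsf Q+w+e$. Here $w$ and $e$ are supported on the support of $\mathsf Q$, the measure $w$ annihilates polynomials of degree less than $j$, and $\|w\|\le C\lambda\rho$.

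In case 1 we take $e=0$, by Definition 2. In case 2 we have $\|e\|\le C\lambda\rho^2$, because

$$\mathcal P[v]=\mathcal P[0]+\frac1{XB}\sum_iv_iw_i+O(\|v\|^2).$$

If $j=\infty$, then $w=0$.

Change the conditional law of each first-step total from $(\mathsf Q+w+e)^{*N}$ to $(\mathsf Q+w)^{*N}$, and then to $\mathsf Q^{*N}$. For small $c_2$, we have $\mathsf Q+w\ge\mathsf Q/2$. By the chain rule, the two changes have transcript KL divergences at most

$$CTN\lambda^2\rho^4\le Cc_2^4\qquad\text{and}\qquad CT\lambda^2\rho^2N^{2-j}\le Cc_2^2.$$

The first change is needed only in case 2, where $\Lambda_*\le\lambda^{-1}\sqrt{T/N}$. The second uses Lemma 3 and is needed only if $j<\infty$.

By Pinsker's inequality, for small $c_2$, the transcript under alternative $k$ is within total variation $1/8$ of a law $\mathbb Q_k$ in which all totals are independent draws from $\mathsf Q^{*N}$.

**Testing.** Let $\mathbb Q_0$ be the transcript law for $\theta=0$. Let $T_k$ count the episodes whose first commitment lies in $\mathcal U_k$. Only the first transitions of those episodes distinguish $\mathbb Q_0$ from $\mathbb Q_k$, so $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_k)\le C\epsilon^2\mathbb E_{\mathbb Q_0}T_k$. Pinsker's inequality, Cauchy–Schwarz and $\sum_kT_k\le T$ give

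$$\frac1M\sum_k\frac{\mathbb E_{\mathbb Q_k}T_k}T\le\frac1M+C\epsilon\sqrt{T/M}\le\frac14.\tag{8}$$

The last inequality holds for small $c_3$, since $T\epsilon^2=c_2^2c_3^2\Lambda_*^{D/(D+2)}$.

Some alternative therefore has $\mathbb ET_k\le3T/8$ under its true law. Each episode outside $\mathcal U_k$ costs at least $c\epsilon$. The expected regret is thus at least $cT\epsilon\ge c\sqrt{T\Lambda_*^{D/(D+2)}}$.

**Census.** We have $\mathbb E|\mathsf b(\widehat{\mathcal P})-\mathsf b(\mathcal P)|\le CN^{-1/2}$. Evaluating the first transition at $\mathcal P$ instead of $\widehat{\mathcal P}$ therefore changes the transcript by at most $CT/\sqrt N$ in total variation. This is at most $1/8$ when $N\ge CT^2$. Given the second leader state, later feedback still does not depend on $\theta$. The preceding argument now gives $\mathbb ET_k\le T/2$ for some $k$.

Since $\mathsf b\le1/2$, the second-step value at $y_1$ exceeds that at $y_0$ by at least $c_1^2/2$. Each episode outside $\mathcal U_k$ thus costs at least $c(\epsilon-CN^{-1/2})$. This is at least $c\epsilon/2$ for $N\ge CT^2$, because $\epsilon\ge c/\sqrt T$. Theorem 4 follows. □

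## C PROOF FOR PERSISTENT FOLLOWERS

### C.1 Lipschitz values

Fix an admissible model and a policy based on the leader's history. Its value $V_h(\tau,\widehat\mu)$ is $C$-Lipschitz in $\widehat\mu$, uniformly in $N$.

To see this, match two populations so that only a fraction $\delta=\|\widehat\mu-\widehat\mu'\|_1/2$ of followers differ. Use common randomness for matched followers and for the leader's actions. While the leader histories agree, matched followers stay matched. At each step the rewards then differ by at most $C\delta$, and the leader transitions can be coupled to disagree with probability at most $C\delta$. The same argument applies when $N=\infty$.

The optimal mean-field value is a supremum of such functions, so it is also Lipschitz. Given $(s,\widehat\mu_h,p)$, both $\widehat{\mathcal P}_h$ and $\widehat\mu_{h+1}$ are within expected distance $CN^{-1/2}$ of their mean-field updates. The same bound holds between $\widehat\mu_1$ and $\mu_0$.

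Backward induction now places both the value of each history policy and the optimal histogram-dependent value within $CN^{-1/2}$ of their mean-field counterparts. The two policy classes have the same optimum when $N=\infty$. This proves the claim about the stronger comparator in Theorem 9.

### C.2 The learner

Use batches of length $n=\lceil\sqrt T\rceil$. Candidates are admissible parameter tuples $(\theta_h,\xi_h,\omega_h)_h$, which form a compact set. Before each batch, choose a candidate passing the two tests below and a history policy, jointly maximizing the predicted return. If no candidate passes, choose any. Let $V^t$ be the value function of the pair chosen for episode $t$. Both tests have tolerance $C\iota^2$ and are applied at each step $h$.

**The value test.** Regress $u_h^t+V_{h+1}^t(\tau_{h+1}^t,\widehat\mu_{h+1}^t)$ on its conditional mean under the candidate, given $(\tau_h^t,\widehat\mu_h^t,a_h^t)$. This mean is $\langle\psi_t(\theta_h),w\rangle$, where $w=(\xi_h,(\omega_h(s'))_{s'})$ and

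$$\psi_t(\theta)=\mathbb E_\theta\Big[\Big(1,\big(V_{h+1}^t((\tau_h^t,a_h^t,s'),\widehat\mu_{h+1})\big)_{s'}\Big)\otimes\phi(s_h^t,a_h^t,\widehat{\mathcal P}_h)\Big].$$

The expectation is over the followers' actions and moves, starting from $\widehat\mu_h^t$.

Let $L_t\theta$ list the unweighted logit contrasts at $(s_h^t,p_h^t)$. Couple each follower's action under $\theta$ and $\theta'$. The expected fraction that differ is at most $C\|L_t(\theta-\theta')\|$. Since $\phi$ and $V_{h+1}^t$ are bounded and Lipschitz,

$$\|\psi_t(\theta)-\psi_t(\theta')\|\le C\|L_t(\theta-\theta')\|.$$

Lemma 10 shows that the true model passes. It also gives the first inequality of (5), with $v_k$ equal to the true coefficient vector.

**The histogram test.** Within each batch, split episodes with the same $\tau_h$ into groups of size $n_0=\lceil C\iota\rceil$. For a group, let $U$ and $U'$ be the matrices with rows $\widehat\mu_h^t$ and $\widehat\mu_{h+1}^t$. Then

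$$\mathbb E[U'\mid U]=UF_{\theta_h^*},\qquad F_\theta(x,\cdot)=\sum_b\nu^{p,\theta}(b\mid x;s)F(\cdot\mid x,b).$$

Call the group *good* if $\|Uv\|\ge c\|v\|/\sqrt N$ for all $v$. For each good group, compute $\widehat F=(U^\top U)^{-1}U^\top U'$. The test regresses these estimates on $F_\theta$.

Reveal all pairs $(\tau_h^t,\widehat\mu_h^t)$ in a batch, and then the matrices $U'$ one at a time. For a good group, each entry of $\widehat F-F_{\theta_h^*}$ is conditionally a sum of $n_0N$ independent centered terms. Their squared ranges sum to at most $\|(U^\top U)^{-1}\|/N\le C$. Thus (4) holds with $\Gamma=C\sqrt\iota$, and the true parameter passes.

By the rank assumption, $\|F_\theta-F_{\theta'}\|$ is comparable to $\|L_t(\theta-\theta')\|$. Let $I_k$ contain the episodes of batch $k$ in good groups. Since each group contains $n_0$ episodes, the second inequality of (5) holds with $\Lambda=1$ and $\beta=C\iota^3$.

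### C.3 Groups are good

We use the small-ball method of Koltchinskii and Mendelson (2015). Let $\gamma>0$ bound the entries of $F$ and $\mu_0$ from below. Condition on $\tau_h$ and on all follower states and actions at earlier steps. The current follower states are then independent, and each takes every value with probability at least $\gamma$.

Fix a unit vector $v$ and put $Z=\sqrt N\langle\widehat\mu_h,v\rangle$. If $\max v-\min v\le1/(2\sqrt X)$, all entries of $v$ have the same sign and absolute value at least $1/(2\sqrt X)$. In that case $|Z|\ge1/(2\sqrt X)$. Otherwise $\operatorname{Var}Z\ge\gamma/(8X)$. In both cases $\mathbb EZ^2\ge c$, and

$$\mathbb EZ^4\le8(\mathbb EZ)^4+C\le C(\mathbb EZ^2)^2.$$

The Paley–Zygmund inequality gives $\Pr\{|Z|\ge c\}\ge c$. The same bound holds given $\tau_h$ alone.

Given the histories $\tau_h^t$, the rows of $\sqrt NU$ are independent and identically distributed. The sets $\{y:|\langle y,v\rangle|\ge c\}$ have VC dimension bounded in terms of $X$. The ε-net theorem (Haussler and Welzl, 1987) states that, for a class of bounded VC dimension, $C\log(e/\delta)$ independent samples meet every member of probability at least $c$, except with probability $\delta$. Each group is therefore good except with probability $T^{-2}$.

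### C.4 Completion of the proof

*Proof of Theorem 9.* With probability at least $1-C/T$, all groups are good, the true model always passes, and (5) holds at every step. At each step, at most $n_0(SA)^H\lceil T/n\rceil\le C\iota\sqrt T$ episodes are ungrouped. Lemma 11 bounds the total absolute residual by $C\sqrt T\iota^{5/2}$.

The chosen policy's predicted return minus its true return telescopes to the conditional expected sum of these residuals. Optimism then gives the upper bound, as in Appendix A.4. The $c\sqrt T$ construction cited in Appendix B.2 does not involve the followers, so it also applies here.

For the mean-field lower bound, let $X=B$. Use the tables $w(x,b)=f(x+b\bmod X)$ with $\sum f=0$, which form a space of dimension $X-1$. Under uniform $\mu$, each produces a uniform action marginal, so the stated kernel $F$ keeps $\mu_h$ uniform at every step.

Insert $D$ independent such tables into Appendix B.2, with $\Lambda_*=T$. Its transition coefficients have norm at most $1/c_0<R_U$, so the games are admissible. The population feedback is identical under all alternatives. Inequality (8) therefore applies directly and gives regret at least $cT^{(D+1)/(D+2)}$. □
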